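\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\newcommand{\Grad}{\mathsf{AAttLGC}}
\newcommand{\OVH}{\mathsf{OVH}}
\newcommand{\SETH}{\mathsf{SETH}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{The Fine-Grained Complexity of Attention Gradient Computation\\ Beyond Logarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

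\begin{document}
\maketitle

\begin{abstract}
Training a large language model requires the gradient of an attention loss on $n$ tokens. Alman and Song computed this gradient in almost linear time when the head dimension is $d=O(\log n)$ and the entries are bounded by $B=o(\sqrt{\log n})$. They proved a quadratic lower bound for $B=\omega(\sqrt{\log n})$ under $\SETH$. Their algorithm already takes quadratic time when $d=\log^2 n$ and $B=1$.

We extend the threshold to all dimensions $d=n^{o(1)}$. For inputs of subpolynomial magnitude and additive error $n^{-o(1)}$, which is the setting of their lower bound, we give randomized algorithms that take time $n^{11/8+o(1)}$ when $B=o(\sqrt{\log n})$ and truly subquadratic time when $B=O(\sqrt{\log n})$. The first bound is the worst case of a tradeoff between dimension, entry size and accuracy, which contains their almost linear time bound as a special case. Under the Orthogonal Vectors Hypothesis, the range $B=O(\sqrt{\log n})$ is optimal, and the exponent of $1/\epsilon$ in our tradeoff is optimal up to a constant factor.
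\end{abstract}

\section{Introduction}

A large language model (LLM) is trained by repeating two steps. The forward step evaluates attention layers on a sequence of $n$ tokens, and the backward step differentiates the loss with respect to the weights. Done directly, each step takes time quadratic in $n$.

Alman and Song~\cite{as24} studied the backward step for head dimension $d=O(\log n)$. They found that its complexity depends on a bound $B$ on the entries of the queries and keys. For $B=o(\sqrt{\log n})$, they computed the gradient to inverse polynomial accuracy in time $n^{1+o(1)}$. For $B=\omega(\sqrt{\log n})$, they ruled out truly subquadratic time at accuracy $O(1/\log^4 n)$, assuming the Strong Exponential Time Hypothesis ($\SETH$).

Both halves of this result raise questions. The algorithm expands a polynomial into monomials, and so it relies on $d$ being nearly logarithmic. When $d=\log^2 n$ and $B=1$, there are already $n^{1-o(1)}$ monomials. Is the threshold at $\sqrt{\log n}$ a feature of logarithmic dimension only? As for the lower bound, subexponential algorithms for $k$-SAT were announced in October 2026 (see~\cite{g26}), and they contradict $\SETH$. The weaker Orthogonal Vectors Hypothesis ($\OVH$) has, to our knowledge, not been refuted. What does it imply about gradients?

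We show that the threshold persists in every dimension up to $n^{o(1)}$. Below the threshold, we determine up to a constant factor how many bits of the gradient can be computed in time $n^{1.9}$, assuming $\OVH$. Two features separate our algorithms from earlier ones.
\begin{itemize}
\item Earlier gradient algorithms~\cite{as24,ghs+25} compute each row of the attention output to accuracy about $\epsilon/n$. We make the errors in different rows independent and unbiased, so that accuracy about $\epsilon/\sqrt n$ suffices.
\item In high dimension, row accuracy $\sigma$ costs about $\sigma^{-2}$ per row by sampling or random features, and about $\sigma^{-1}$ by coresets~\cite{pt20}. For $B=o(\sqrt{\log n})$ and $\sigma$ about $n^{-1/2}$, our method costs about $\sigma^{-3/4}$ per row.
\end{itemize}

\subsection{Problem Definition}

We study the problem of~\cite{as24}, with the magnitude of the inputs made explicit.

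\begin{definition}[Attention loss]\label{def:loss}
For $A_1,A_2,A_3,E\in\R^{n\times d}$ and $X,Y\in\R^{d\times d}$, let
\[
L(X):=0.5\,\big\|D(X)^{-1}\exp(A_1XA_2^\top/d)A_3Y-E\big\|_F^2 .
\]
Here $\exp$ acts entrywise, and $D(X):=\diag(\exp(A_1XA_2^\top/d)\one_n)$.
\end{definition}

\begin{definition}[Approximate Attention Loss Gradient Computation, $\Grad(n,d,B,W,\epsilon)$]\label{def:grad}
The input consists of $A_1,A_2,A_3,E,X,Y$ satisfying
\begin{itemize}
\item $\|A_1X\|_\infty\le B$ and $\|A_2\|_\infty\le B$,
\item $\|A_1\|_\infty,\|A_2\|_\infty,\|A_3Y\|_\infty,\|E\|_\infty\le W$, where $W\ge1$.
\end{itemize}
All entries and parameters are fixed-point numbers with $O(\log n)$ bits. The task is to output $\wt g\in\R^{d\times d}$ with $\|\wt g-\mathrm{d}L(X)/\mathrm{d}X\|_\infty\le\epsilon$.
\end{definition}

\begin{remark}
The lower bound of~\cite{as24} has $W,1/\epsilon\le\poly(\log n)$. Since the loss is a sum over $n$ rows, a gradient entry can have size $n^{1-o(1)}$. Thus even $\epsilon=1$ asks for relative accuracy about $1/n$, which plain sampling attains only with about $n^2$ samples.
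\end{remark}

\subsection{Main Results}

For $B^2\le\frac12\log n$, our bounds depend on $d$ and $B$ through one parameter,
\begin{equation}\label{eq:kappa}
\kappa:=\frac{\log\chi}{\log\tau},\qquad\text{where}\quad \chi:=2+\frac{d}{\log n}\quad\text{and}\quad\tau:=\frac{\log n}{B^2}.
\end{equation}
The setting of the algorithm in~\cite{as24} has $\kappa=o(1)$. If $B=1$ and $d=\log^{1+a}n$ for a constant $a>0$, then $\kappa$ tends to $a$. In general $\kappa$ may be unbounded. We write $\omega<2.373$ for the exponent of matrix multiplication.

\begin{theorem}[Lower bound, informal version of Theorems~\ref{thm:lb-large} and~\ref{thm:lb-small}]\label{thm:lb}
Assume $\OVH$. For every $\delta>0$ there is a constant $C$ such that, for $C\log n\le d\le n^{o(1)}$ and $W=\max\{B,1\}$, no algorithm solves $\Grad$ in time $O(n^{2-\delta})$ in either of the following cases.
\begin{enumerate}
\item $B=\omega(\sqrt{\log n})$ and $\epsilon=n^{\delta/2}$.
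\item $\kappa\ge\kappa_0$ for a constant $\kappa_0>0$, and $\epsilon=n^{-C(1+1/\kappa_0)}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Main result, upper bound, informal version of Theorem~\ref{thm:ub-formal}]\label{thm:ub}
For $d=n^{o(1)}$, $B=o(\sqrt{\log n})$ and $\epsilon\le1$, a randomized algorithm solves $\Grad$ in time
\[
n^{1+o(1)}\cdot\big(nW^8/\epsilon^2\big)^{\frac{(\omega-1)\kappa}{(\omega+1)\kappa+4}}.
\]
If $W,1/\epsilon\le n^{o(1)}$, then the time improves to $n^{1+\frac{3\kappa}{8\kappa+10}+o(1)}\le n^{11/8+o(1)}$.
\end{theorem}

\begin{theorem}[Main result, upper bound at the threshold, informal version of Theorem~\ref{thm:thr-formal}]\label{thm:thr}
For every constant $b\ge1$ there is a $\delta=\Omega(1/b)$ such that, for $d,W\le n^{o(1)}$ and $B\le\sqrt{b\log n}$, a randomized algorithm solves $\Grad$ with $\epsilon=n^{-\delta}$ in time $n^{2-\delta+o(1)}$.
\end{theorem}

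When $\kappa=o(1)$, Theorem~\ref{thm:ub} gives time $n^{1+o(1)}$ for all $W,1/\epsilon\le\poly(n)$. This recovers the bound of~\cite{as24}, although their algorithm is deterministic. When $\kappa$ is a constant, their method uses $n^{\kappa-o(1)}$ monomials per token to reach row accuracy $1/n$. The following table compares the exponents of $n$ for $W,1/\epsilon\le n^{o(1)}$.

\begin{center}
\begin{tabular}{llcc}
\hline
Dimension $d$ & Entry bound $B$ & Methods of~\cite{as24} & This paper\\
\hline
$O(\log n)$ & $o(\sqrt{\log n})$ & $1$ & $1$\\
$\log^{3/2}n$ & $1$ & $3/2$ & $31/28$\\
$\log^2 n$ & $1$ & $2$ & $7/6$\\
any $n^{o(1)}$ & $o(\sqrt{\log n})$ & $2$ & $11/8$\\
any $n^{o(1)}$ & $\sqrt{b\log n}$ & $2$ & $2-\Omega(1/b)$\\
\hline
\end{tabular}
\end{center}

Part 1 of Theorem~\ref{thm:lb} shows that the range of $B$ in Theorem~\ref{thm:thr} cannot be enlarged. Compared with~\cite{as24}, it uses a weaker hypothesis and allows polynomially large error.

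Part 2 shows that the polynomial dependence on $1/\epsilon$ in Theorem~\ref{thm:ub} is necessary. For constant $\kappa$ and $W=n^{o(1)}$, we reach error $n^{-(1+1/\kappa)/2}$ in time $O(n^{1.82})$. Error $n^{-C(1+1/\kappa)}$ cannot be reached in time $O(n^{1.99})$, for an absolute constant $C$. Part 2 also gives hardness for much smaller entries than in~\cite{as24}, at a higher accuracy. It applies to $d=C\log n$ and $B=c\sqrt{\log n}$ for arbitrarily small constants $c>0$, and to $d=\log^{1.01}n$ and $B=1$.

Our algorithms rest on a multilevel sketch for entrywise powers of $A_1XA_2^\top$. It is nearly as accurate as a sketch with $\rho^2$ independent random features. However, one entry can be read in time $n^{o(1)}$, and the sketch can be applied to a vector using matrix products of shape $\rho\times n\times\rho$. Our lower bounds use one gradient entry to measure how the queries divide their attention between genuine keys and dummy keys.

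\paragraph{Roadmap.}
Section~\ref{sec:related} reviews related work, and Section~\ref{sec:preli} collects notation and known facts. Section~\ref{sec:sketch} outlines the algorithms, whose full proofs are in the Appendix. Section~\ref{sec:lb} proves the lower bounds. Section~\ref{sec:concl} states what remains open.

\section{Related Work}\label{sec:related}

\paragraph{Fine-grained Complexity}
The threshold at $\sqrt{\log n}$ was first found for the forward step~\cite{as23}, using Rubinstein's hardness theorem for approximate closest pair~\cite{r18}. Haverbeck et al.~\cite{hap+26} extended the forward lower bound to constant error by letting genuine keys compete with dummy keys. Part 1 of Theorem~\ref{thm:lb} adapts that idea to gradients. Part 2 recovers a histogram of inner products by interpolation, as in the kernel lower bounds of~\cite{acss20,ag24}.

\paragraph{Fast Attention Computation}
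For fixed $d$, truly subquadratic algorithms are known even for polynomially large entries~\cite{ghs+25,hc26}. Schr\"oder and Mackey~\cite{sm26} obtain high accuracy in almost linear time when the dimension and norms are small. Chen et al.~\cite{cfi+26} study the space needed for streaming attention, including in polylogarithmic dimension. Our exact treatment of the low-degree terms is in the spirit of their use of the polynomial method. Control variates~\cite{zywk23} and sparse plus low-rank decompositions~\cite{cdw+21} have both been used for the forward step.

Our sketch starts from the products of independent sign sketches of Kar and Karnick~\cite{kk12}. We truncate these products by the sparse grid rule of Smolyak~\cite{s63}, which also underlies multi-index Monte Carlo~\cite{hnt16}. Evaluating a polynomial at many points through a matrix product is an idea used by N\"usken and Ziegler~\cite{nz04}. For Theorem~\ref{thm:thr} we also use Chebyshev approximations of the exponential~\cite{sv14,aa22}, and we locate large entries by grouping and rectangular matrix multiplication, following~\cite{v15,acw16}.

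\paragraph{Transformer Training}
Liang et al.~\cite{lss+24} extend the algorithm of~\cite{as24} to several layers. Gupta et al.~\cite{ghs+25} reduce the gradient to $O(d)$ forward computations, each with error below $\epsilon/n$. At that accuracy, the dimension-free guarantees of sampling, random features and coresets give quadratic time. We know of no earlier truly subquadratic algorithm for Definition~\ref{def:grad} with $d=\log^2n$ and $B=W=\epsilon=1$.

\section{Preliminary}\label{sec:preli}

Section~\ref{sec:notation} fixes notation. Sections~\ref{sec:mm} and~\ref{sec:complexity} state the results we cite. Section~\ref{sec:formula} writes the gradient in terms of matrix-vector products.

\subsection{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm and $\ln$ for the natural one. The largest absolute entry of a matrix $G$ is $\|G\|_\infty$. The entrywise product is $\circ$, and $G^{\circ t}$ is the entrywise $t$-th power. For a random variable $Z$, let $\|Z\|_{L^2}:=(\Ex Z^2)^{1/2}$. Throughout, $n$ is sufficiently large, $d=n^{o(1)}$, and the parameters are efficiently computable functions of $n$.

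We work on a word RAM and count arithmetic operations on numbers with $\poly(\log n)$ bits. Their cost is absorbed in the factors $n^{o(1)}$. Exponentials and other irrational coefficients are computed to $\log^3n$ bits. This perturbs the quantities in our estimates by $n^{-\omega(1)}$, which we omit.

\subsection{Matrix Multiplication}\label{sec:mm}

Let $\Tmat(n_1,n_2,n_3)$ be the time to multiply an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix. Permuting the arguments does not change the exponent.

\begin{fact}[\cite{c82,lu18}]\label{fac:mm}
The following bounds hold.
\begin{itemize}
\item $\Tmat(\rho,n,\rho)\le n^{1+o(1)}\rho^{\omega-1}$ for $\rho\le n$.
\item $\Tmat(\rho,n,\rho)\le n^{1+o(1)}\rho^{6/5}$ for $\rho\le n^{1/3}$.
\item $\Tmat(n,n^{0.17},n)\le n^{2+o(1)}$.
\end{itemize}
\end{fact}
The first bound follows by cutting into square blocks. The second follows in the same way from the bound $\Tmat(\rho,\rho^3,\rho)=O(\rho^{4.2})$ of~\cite{lu18}. The third is from~\cite{c82}.

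A \emph{factorization of width $r$} of $G\in\R^{n\times n}$ is a pair $U,V\in\R^{n\times r}$ with $G=UV^\top$.

\begin{fact}\label{fac:hadamard}
Let $G_1=U_1V_1^\top$ and $G_2=U_2V_2^\top$ have widths $r_1,r_2\le r$. Then
\begin{enumerate}
\item a factorization of $G_1\circ G_2$ of width $r_1r_2$ can be computed in time $O(nr_1r_2)$;
\item for $u\in\R^n$, the vector $(G_1\circ G_2)u$ can be computed in time $O(\Tmat(r,n,r)+\Tmat(n,r,r))$.
\end{enumerate}
\end{fact}
\begin{proof}
For Part 1, take Kronecker products row by row. For Part 2, compute $Z=V_1^\top\diag(u)V_2$ and then $U_1Z$. The $i$-th output is the inner product of the $i$-th rows of $U_1Z$ and $U_2$.
\end{proof}

\subsection{Background on Complexity}\label{sec:complexity}

\begin{hypothesis}[$\OVH$]
For every $\delta>0$ there is a $c\ge1$ such that no randomized $O(N^{2-\delta})$ time algorithm decides, given $x_1,\dots,x_N,y_1,\dots,y_N\in\{0,1\}^{\lceil c\log N\rceil}$, whether $\langle x_i,y_j\rangle=0$ for some $i,j$.
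\end{hypothesis}
This hypothesis is implied by $\SETH$~\cite{w05}. Let $\dist$ denote Hamming distance.

\begin{lemma}[Theorem 4.1 of \cite{r18}]\label{lem:rub}
Assume $\OVH$. For every $\delta>0$ there are $c\ge1$ and $\zeta>0$ such that no randomized $O(N^{2-\delta})$ time algorithm approximates $\min_{i,j}\dist(x_i,y_j)$ within a factor $1+\zeta$, given $x_1,\dots,x_N,y_1,\dots,y_N\in\{0,1\}^{\lceil c\log N\rceil}$.
\end{lemma}

\subsection{Softmax and the Gradient}\label{sec:formula}

\begin{definition}
Let $q_i$ and $k_j$ be the rows of $A_1X$ and $A_2$. For $u\in\R^n$, define
\[
S_{ij}:=\langle q_i,k_j\rangle/d,\qquad M:=\exp(S),\qquad D_i:=(M\one_n)_i,\qquad \mu_i(u):=(Mu)_i/D_i .
\]
\end{definition}
Note that $|S_{ij}|\le\|q_i\|_2\|k_j\|_2/d\le B^2$. The next fact is the gradient formula of~\cite{as24}, written entry by entry.

\begin{fact}\label{fac:gradient}
Let $v^l$ be column $l$ of $A_3Y$, and let $k^b$ be column $b$ of $A_2$. Then
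\[
\frac{\partial L}{\partial X_{ab}}=\frac1d\sum_{l=1}^d\sum_{i=1}^n(A_1)_{ia}\big(\mu_i(v^l)-E_{il}\big)\big(\mu_i(v^l\circ k^b)-\mu_i(v^l)\mu_i(k^b)\big).
\]
In particular, the gradient can be computed in time $n^{2+o(1)}$.
\end{fact}
\begin{proof}
We have $L=0.5\sum_{i,l}(\mu_i(v^l)-E_{il})^2$ and $\partial M_{ij}/\partial X_{ab}=M_{ij}(A_1)_{ia}k^b_j/d$. By the quotient rule,
\[
\frac{\partial\mu_i(v^l)}{\partial X_{ab}}=\frac{(A_1)_{ia}}{d}\big(\mu_i(v^l\circ k^b)-\mu_i(v^l)\mu_i(k^b)\big).
\]
The chain rule gives the formula.
\end{proof}

\section{Proof Sketch for General Upper Bound}\label{sec:sketch}

Both algorithms replace $M$ by a matrix of the following kind.

\begin{definition}[Surrogate]\label{def:surrogate}
A random matrix $\wt M\in\R^{n\times n}$ is an $(\eta,T)$-surrogate if
\begin{itemize}
\item $\|\wt M_{ij}-M_{ij}\|_{L^2}\le\eta D_i/n$ for all $i,j$;
\item a representation of $\wt M$ can be sampled in time $T$;
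\item from this representation, a product $\wt Mu$ can be computed in time $T$, and a single entry in time $n^{o(1)}$.
\end{itemize}
\end{definition}

The errors of $\wt M$ in different rows may be strongly correlated. Access to single entries lets us remove the correlation: we estimate each coordinate of $(M-\wt M)u$ from its own random sample. The first-order errors in Fact~\ref{fac:gradient} then add up like a random walk. For $\epsilon\le1$, put
\[
\Lambda:=nW^8/\epsilon^2,\qquad\text{so that } n\le\Lambda\le\poly(n).
\]

\begin{lemma}[Informal version of Lemma~\ref{lem:reduce}]
Given an $(\eta,T)$-surrogate, the gradient can be computed to accuracy $\epsilon$ in time $n^{o(1)}(T+n+n\eta^2\Lambda)$.
\end{lemma}

Ordinary random features gain nothing here. With $r$ features the variance drops by a factor $r$, but reading an entry also costs $r$. Instead, we write
\[
S=\Delta_0+\Delta_1+\dots+\Delta_{\lceil\log d\rceil},
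\]
where the random matrix $\Delta_h$ has width about $2^h$ and entries of size about $B^22^{-h/2}$. To approximate $S^{\circ t}$, we multiply $t$ independent copies of this sum. We keep only the terms whose levels add up to at most $2\log\rho$.

Every discarded term carries a factor below $1/\rho$. Every retained term is an entrywise product of matrices of small width. It therefore splits into two factors of width about $\rho$, and Fact~\ref{fac:hadamard} applies. For $t=o(\log n)$ there are only $n^{o(1)}$ retained terms.

When $B=o(\sqrt{\log n})$, the Taylor series of $\exp(S)$ can be cut at degree $o(\log n)$. This gives $\eta\approx1/\rho$ and $T\approx\Tmat(\rho,n,\rho)$. For $\Lambda\approx n$ the total time is about $n\rho^{6/5}+n^2/\rho^2$, which is $n^{11/8}$ at $\rho=n^{5/16}$. Computing the low-degree terms exactly improves $\eta$ to about $\rho^{-1-2/\kappa}$ and gives the full tradeoff.

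When $B^2=b\log n$, the Taylor degree is too large. We use a polynomial of degree about $10^{-3}\log n$ that is accurate only for scores below a threshold chosen for each row. The same polynomial reveals the few scores above the threshold, and we treat those exactly.

\section{General Lower Bound}\label{sec:lb}

Both lower bounds use the following gadget.

\begin{lemma}\label{lem:gadget}
Let $N_1\le n$ and $N_2<n$, and let $q_1,\dots,q_{N_1},k_1,\dots,k_{N_2}\in[-B,B]^{d-1}$. Define
\[
o_i:=\frac1{n-N_2}\sum_{j=1}^{N_2}e^{\langle q_i,k_j\rangle/d},\qquad \Gamma:=\sum_{i=1}^{N_1}\frac{o_i}{(1+o_i)^2}.
\]
Then two calls to $\Grad(n,d,B,\max\{B,1\},\epsilon)$ and $n^{1+o(1)}$ further time determine $\Gamma$ to within $3d\epsilon/B$.
\end{lemma}
\begin{proof}
Let $A_1$ have rows $(q_i,1)$ and let $A_2$ have rows $(k_j,B)$, both padded with zero rows. Let $X=\diag(1,\dots,1,0)$ and $Y=I$. The first column of $A_3$ is the indicator of $[N_2]$, and the first column of $E$ is $\xi\one_n$ with $\xi\in\{0,1\}$. All other columns of $A_3$ and $E$ are zero.

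Row $i\le N_1$ puts total attention $\pi_i=o_i/(1+o_i)$ on the first $N_2$ keys. By Fact~\ref{fac:gradient},
\[
\frac{\partial L}{\partial X_{dd}}=\frac Bd\sum_{i=1}^{N_1}(\pi_i-\xi)\pi_i(1-\pi_i).
\]
The values for $\xi=0$ and $\xi=1$ differ by $B\Gamma/d$, so the two calls give $\Gamma$ to within $2d\epsilon/B$. Finally, changing every score by at most $s$ changes $\Gamma$ by at most $ns$. Hence rounding the vectors toward zero to $O(\log n)$ bits adds error at most $d\epsilon/B$.
\end{proof}

The next two proofs make polynomially many calls to a hypothetical algorithm. By taking medians of $O(\log n)$ runs, we may assume that all the calls succeed. We begin with large entries.

\begin{theorem}[Formal version of Part 1 of Theorem~\ref{thm:lb}]\label{thm:lb-large}
Assume $\OVH$. For all constants $a\in[0,1)$ and $\delta>0$ there is a $C$ with the following property. If $C\log n\le d\le n^{o(1)}$ and $B=\omega(\sqrt{\log n})$, then no randomized algorithm solves $\Grad(n,d,B,B,n^a)$ in time $O(n^{2-a-\delta})$.
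\end{theorem}
\begin{proof}
Decreasing $\delta$ or $B$ strengthens the claim, so assume $a+\delta<1$ and $B\le\log n$. Take $c,\zeta$ from Lemma~\ref{lem:rub} for $\delta/2$, and consider an instance in dimension $d_0=\lceil c\log N\rceil$.

For a small constant $c'>0$, a Hamming ball of radius $c'\log N$ has at most $N^{1/3}$ points. By enumerating these balls, in time $N^{4/3+o(1)}$ we either find the minimum distance or learn that it exceeds $c'\log N$. It therefore suffices to estimate the minimum distance with additive error $o(\log N)$.

Put $n=2N$ and $r=\lceil n^{a+\delta/4}\rceil$. Split the vectors $x_i$ into $O(r)$ batches of size at most $n/r$. We estimate the minimum distance $t^*$ between one batch and all the $y_j$.

Let $s=\lfloor(d-1)/(3d_0)\rfloor$, which is at least $1$ for large $C$, and let $\beta=sB^2/(2d)$. Since $3d_0s\le d\le6d_0s$, we have $B^2/12\le\beta d_0\le B^2$. In particular $\beta\to\infty$. For each integer $\theta\in[0,2\beta d_0]$, form $q_i$ and $k_j$ by concatenating $s$ copies of
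\[
\frac B2\Big(-x_i,\ x_i-\one_{d_0},\ \frac{\theta}{\beta d_0}\one_{d_0}\Big)\qquad\text{and}\qquad B\big(\one_{d_0}-y_j,\ y_j,\ \one_{d_0}\big),
\]
respectively, and padding with zeros. All entries lie in $[-B,B]$, and
\[
\langle q_i,k_j\rangle/d=\theta-\beta\dist(x_i,y_j).
\]
Apply Lemma~\ref{lem:gadget} to the $N$ keys and to $r$ copies of each query in the batch. It returns $\Gamma(\theta)$ to within $3dn^a/B\le r/20$.

Each $o_i$ is proportional to $e^\theta$, and
\[
e^{\theta-\beta t^*}/N\le\max_io_i\le e^{\theta-\beta t^*}.
\]
If $\theta\le\beta t^*-\ln n$, then $\Gamma(\theta)\le n\max_io_i\le1$. On the other hand, consider the least integer $\theta$ with $\max_io_i\ge1$. It lies in $[\beta t^*,\beta t^*+\ln n+1]$, so it is among the values tried. It satisfies $\max_io_i\le e$, and hence $\Gamma(\theta)\ge re/(1+e)^2\ge r/6$.

It follows that the first $\theta$ whose estimate is at least $r/10$ satisfies
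\[
|\theta/\beta-t^*|\le(\ln n+1)/\beta=o(\log N).
\]
The total time over all batches is $r\cdot n^{2-a-\delta+o(1)}=O(N^{2-\delta/2})$. This contradicts Lemma~\ref{lem:rub}.
\end{proof}

For small entries, we extrapolate twice. The first extrapolation removes the softmax normalization, and the second counts orthogonal pairs.

\begin{theorem}[Formal version of Part 2 of Theorem~\ref{thm:lb}]\label{thm:lb-small}
Assume $\OVH$. For every $\delta>0$ there is a $C$ with the following property. Let $\kappa_0>0$ be a constant. Suppose that $C\log n\le d\le n^{o(1)}$, $B^2\le\frac12\log n$ and $\kappa\ge\kappa_0$, and let $\epsilon=n^{-C(1+1/\kappa_0)}$. Then no randomized algorithm solves $\Grad(n,d,B,\max\{B,1\},\epsilon)$ in time $O(n^{2-\delta})$.
\end{theorem}
\begin{proof}
Assume $\delta<1$, and take $c$ from $\OVH$ for $\delta/2$. Given an instance in dimension $d_0=\lceil c\log N\rceil$, put $m=\lceil\log N\rceil$ and $n=Nm^2$. Then $d_0\le c\log n$.

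\emph{Step 1: encoding.} With $\chi,\tau$ as in \eqref{eq:kappa}, let $\ell=\lfloor\frac12\log\chi\rfloor$. Split the coordinates into $w=\lceil d_0/\ell\rceil$ blocks of length $\ell$, padding with zeros. For large $C$,
\[
w\le8d_0/\log\chi\qquad\text{and}\qquad w2^\ell\le d_0\sqrt\chi\le d-1 .
\]
Use one coordinate for each pair consisting of a block and a pattern in $\{0,1\}^\ell$. Let $\bar x_i$ have a $1$ where the pattern equals that block of $x_i$. Let $\bar y_j$ have a $1$ where the pattern shares a $1$ with that block of $y_j$. Pad both vectors to length $d-1$. Then $t_{ij}:=\langle\bar x_i,\bar y_j\rangle$ lies in $\{0,\dots,w\}$, and it vanishes exactly when $\langle x_i,y_j\rangle=0$. Thus
\[
F(z):=\frac1N\sum_{i,j}z^{t_{ij}}
\]
has degree at most $w$, and $NF(0)$ is the number of orthogonal pairs.

\emph{Step 2: evaluating $F$.} Let $\beta=B^2/d$, so that $1/(\tau\chi)\le\beta\le1$. Fix $s\in\{0,\dots,w\}$ and put $z_s=e^{-s\beta/w}$. The vectors $q_i=-(s/w)B\bar x_i$ and $k_j=B\bar y_j$ satisfy $e^{\langle q_i,k_j\rangle/d}=z_s^{t_{ij}}$. Let $\sigma_i=\frac1N\sum_jz_s^{t_{ij}}\in(0,1]$.

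For $r\in[m]$, apply Lemma~\ref{lem:gadget} with $r$ copies of each key. Writing $u=r/m^2$, we have $o_i=u\sigma_i/(1-u)$, and therefore
\[
\frac{\Gamma}{u(1-u)}=f(u),\qquad\text{where}\quad f(u):=\sum_{i=1}^N\frac{\sigma_i}{(1-u(1-\sigma_i))^2}.
\]
So we learn $f(r/m^2)$ to within $6m^2d\epsilon/B$. Note that $f(0)=F(z_s)$. We have
\[
\Big|\sum_{r=0}^m(-1)^r\binom mrf(r/m^2)\Big|
\le m^{-2m}\max_{u\in[0,1/2]}|f^{(m)}(u)|
\le m^{-2m}N(m+1)!\,2^{m+2}
=n^{-\omega(1)},
\]
where the first step is the mean value theorem for finite differences, the second follows by differentiating $f$, and the last uses $m=\Theta(\log n)$.

Solving for the term $r=0$ gives $F(z_s)$ to within $2^m\cdot6m^2d\epsilon/B+n^{-\omega(1)}$. This is at most $n^2\epsilon$, because $2^mm^2\le2n$ and $1/B\le\sqrt\tau\le\chi^{1/(2\kappa_0)}=n^{o(1)}$.

\emph{Step 3: extrapolating to zero.} The nodes satisfy $0<z_s\le1$ and $|z_s-z_{s'}|\ge\beta|s-s'|/(ew)$. Lagrange interpolation at $0$ therefore multiplies the error by at most
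\[
\sum_{s=0}^w\frac{(ew/\beta)^w}{s!\,(w-s)!}
\le(2e^2/\beta)^w
\le\chi^{(2+1/\kappa_0)w}
\le n^{16c(1+1/\kappa_0)},
\]
where the first step uses $w!\ge(w/e)^w$, the second uses $2e^2\le\chi$ and $1/\beta\le\tau\chi\le\chi^{1+1/\kappa_0}$, and the last uses the bound on $w$.

For $C\ge16c+4$ we obtain $F(0)$ to within $n^{-2}$, which determines the integer $NF(0)$. We made $\poly(\log n)$ calls, so the total time is $O(N^{2-\delta/2})$. This contradicts $\OVH$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For $W,1/\epsilon\le n^{o(1)}$, the attention gradient can be computed in truly subquadratic time whenever $B=O(\sqrt{\log n})$ and $d=n^{o(1)}$. Under $\OVH$, this range of $B$ is the largest possible. Below the threshold, the parameter $\kappa$ determines the price of accuracy, up to a constant factor in the exponent.

We do not know whether the exponent $11/8$ is optimal. Our lower bounds do not exclude almost linear time for $B=o(\sqrt{\log n})$ and constant $\epsilon$, and our algorithm would have exponent $4/3$ if $\omega=2$. The saving in Theorem~\ref{thm:thr} is very small, and we have not optimized it. It is also open whether randomness is needed.

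\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{app:reduce} computes the gradient from a surrogate. Section~\ref{app:sketch} constructs the multilevel sketch. Section~\ref{app:small} proves Theorem~\ref{thm:ub}, and Section~\ref{app:thr} proves Theorem~\ref{thm:thr}.

\section{Gradient Computation from a Surrogate}\label{app:reduce}

\subsection{Estimate a Matrix-Vector Product}

\begin{lemma}\label{lem:sample}
Suppose we are given an $(\eta,T)$-surrogate, a vector $u\in[-1,1]^n$ and an integer $m\ge1$. In time $n^{o(1)}(T+nm)$ we can compute $z(u)\in\R^n$ whose normalized errors $\xi_i:=(z(u)_i-(Mu)_i)/D_i$ satisfy
\begin{itemize}
\item $\Ex\,\xi_i^2\le\eta^2/m$ for all $i$,
\item $\Ex\,\xi_i\xi_{i'}=0$ for all $i\ne i'$.
\end{itemize}
\end{lemma}
\begin{proof}
Sample $\wt M$. For $i\in[n]$ and $s\in[m]$, draw $j(i,s)\in[n]$ uniformly and independently. Set
\[
z(u)_i:=(\wt Mu)_i+\frac nm\sum_{s=1}^m(M-\wt M)_{i,j(i,s)}\,u_{j(i,s)} .
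\]
Conditioned on $\wt M$, the $\xi_i$ are independent and have mean zero. This gives the second claim. For the first,
\[
\Ex\,\xi_i^2\le\frac{n^2}{mD_i^2}\cdot\frac1n\sum_{j=1}^n\Ex(M_{ij}-\wt M_{ij})^2\le\frac{\eta^2}m,
\]
where the first step bounds the conditional variance of each sample by its second moment, and the second step follows from Definition~\ref{def:surrogate}.
\end{proof}

\subsection{Combine the Rows}

\begin{lemma}\label{lem:reduce}
Given an $(\eta,T)$-surrogate and $\epsilon\le1$, we can solve $\Grad(n,d,B,W,\epsilon)$ with probability at least $1-n^{-2}$ in time $n^{o(1)}(T+n+n\eta^2\Lambda)$.
\end{lemma}
\begin{proof}
For $z=(z_0,z_1,z_2,z_3)$ and $s\in\{1,2,3\}$, let $\psi_s$ be the point of $[-2,2]$ nearest to $z_s/z_0$, with $\psi_s=0$ if $z_0=0$. For $y\in[-1,1]$, define
\[
\Phi_y(z):=(\psi_1-y)(\psi_3-\psi_1\psi_2).
\]
This function is invariant under positive scaling of $z$, and $|\Phi_y|\le18$.

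Let $z^*\in\{1\}\times[-1,1]^3$. We claim that for an absolute constant $C_0$ we have $\|\nabla\Phi_y(z^*)\|_\infty\le C_0$ and
\begin{equation}\label{eq:taylor}
|\Phi_y(z^*+\xi)-\Phi_y(z^*)-\langle\nabla\Phi_y(z^*),\xi\rangle|\le C_0\|\xi\|_2^2\qquad\text{for all }\xi\in\R^4 .
\end{equation}
If $\|\xi\|_\infty\le1/4$, then the denominator is at least $3/4$ and the ratios have absolute value at most $5/3$. On this box $\Phi_y$ is a rational function with bounded first and second derivatives, so Taylor's theorem applies. If $\|\xi\|_\infty>1/4$, then the left side is at most $36+O(\|\xi\|_2)=O(\|\xi\|_2^2)$. This proves the claim.

Fix $a,b\in[d]$. For $l\in[d]$, define the following vectors in $[-1,1]^n$:
\[
u^{l,0}=\one_n,\qquad u^{l,1}=v^l/W,\qquad u^{l,2}=k^b/W,\qquad u^{l,3}=u^{l,1}\circ u^{l,2}.
\]
By Fact~\ref{fac:gradient},
\[
\frac{\partial L}{\partial X_{ab}}=\frac{W^3}d\sum_{l=1}^d\sum_{i=1}^n(A_1)_{ia}\,\Phi_{E_{il}/W}\big((Mu^{l,0})_i,\dots,(Mu^{l,3})_i\big).
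\]
Let $\wh g_{ab}$ be this expression with each $Mu^{l,s}$ replaced by $z(u^{l,s})$ from Lemma~\ref{lem:sample}. Put $\sigma^2=\eta^2/m$.

For the analysis, divide the four arguments in row $i$ by $D_i$ and apply \eqref{eq:taylor}. For fixed $l$ and $s$, the linear terms have the form $\sum_ic_i\xi_i$ with deterministic coefficients $|c_i|\le C_0W$. By Lemma~\ref{lem:sample}, this sum has $L^2$ norm at most $C_0W\sqrt n\,\sigma$. For fixed $l$, the absolute values of the remainders have total expectation at most $4C_0Wn\sigma^2$. Hence
\[
\Ex\Big|\wh g_{ab}-\frac{\partial L}{\partial X_{ab}}\Big|\le4C_0W^4(\sqrt n\,\sigma+n\sigma^2).
\]

Choose $m=1+\lceil C_1\eta^2\Lambda\rceil$ for a large constant $C_1$. Then $\sqrt n\,\sigma\le\epsilon/(\sqrt{C_1}W^4)\le1$, and the right side is at most $\epsilon/10$. By Markov's inequality, $\wh g_{ab}$ has error at most $\epsilon$ with probability at least $9/10$. Take the median of $O(\log n)$ independent runs, and apply a union bound over $a,b$. In total we use Lemma~\ref{lem:sample} only $O(d^3\log n)=n^{o(1)}$ times.
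\end{proof}

\section{A Multilevel Sketch for Entrywise Powers}\label{app:sketch}

In this section $G_{ij}=\langle x_i,y_j\rangle$, for given vectors $x_1,\dots,x_n,y_1,\dots,y_n\in\R^d$ with $\|x_i\|_2\|y_j\|_2\le R$ for all $i,j$. Let $H=\lceil\log d\rceil$.

\subsection{Decompose One Factor}

\begin{lemma}\label{lem:levels}
In time $n^{1+o(1)}$ we can sample factorizations of matrices $\Delta_0,\dots,\Delta_H$ such that
\begin{itemize}
\item $G=\Delta_0+\dots+\Delta_H$ always holds,
\item $\Delta_h$ has width at most $2^{h+1}$,
\item $\|(\Delta_h)_{ij}\|_{L^2}\le4R\,2^{-h/2}$ for all $i,j$.
\end{itemize}
\end{lemma}
\begin{proof}
For a uniform $\phi\in\{-1,1\}^d$, the product $\langle\phi,x\rangle\langle\phi,y\rangle$ has mean $\langle x,y\rangle$. Its variance is
\[
\sum_{a<b}(x_ay_b+x_by_a)^2\le2\|x\|_2^2\|y\|_2^2 .
\]
For $0\le h<H$, draw $2^h$ independent sign vectors, and let $G^{(h)}_{ij}$ be the average of $\langle\phi,x_i\rangle\langle\phi,y_j\rangle$ over them. Put $G^{(-1)}=0$ and $G^{(H)}=G$.

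For all $-1\le h\le H$, the matrix $G^{(h)}$ has width at most $2^h$, and $\|G^{(h)}_{ij}-G_{ij}\|_{L^2}\le R\,2^{(1-h)/2}$. Set $\Delta_h=G^{(h)}-G^{(h-1)}$. The first two claims are immediate. The third follows from the triangle inequality and $\sqrt2+2\le4$.
\end{proof}

\subsection{Truncate the Product}

\begin{lemma}\label{lem:sketch}
Let $0\le t\le O(\log n)$ and $1\le\rho\le n$ be integers, and let $\gamma\in(0,1]$. In time $n^{1+o(1)}$ we can sample a representation of a matrix $\wt G_t$ with the following properties.
\begin{itemize}
\item {\bf Part 1.} $\|(\wt G_t)_{ij}-G_{ij}^t\|_{L^2}\le(16R/\gamma)^t\rho^{-(1-\gamma)}$ for all $i,j$.
\item {\bf Part 2.} One entry of $\wt G_t$ can be computed in time $n^{o(1)}$.
\item {\bf Part 3.} A product $\wt G_tu$ can be computed in time $n^{o(1)}(16/\gamma)^t\rho^\gamma\,\Tmat(\rho,n,\rho)$.
\item {\bf Part 4.} With $r=(8/\gamma)^t\rho^{2+\gamma}$, a factorization of $\wt G_t$ of width at most $r$ can be computed in time $n^{1+o(1)}r$.
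\end{itemize}
\end{lemma}
\begin{proof}
Sample $t$ independent decompositions $(\Delta^1_h)_h,\dots,(\Delta^t_h)_h$ from Lemma~\ref{lem:levels}. For $\mathbf h\in\{0,\dots,H\}^t$, write
\[
|\mathbf h|=h_1+\dots+h_t,\qquad\Delta_{\mathbf h}=\Delta^1_{h_1}\circ\dots\circ\Delta^t_{h_t}.
\]
An empty product is the all-ones matrix. Then $G^{\circ t}=\sum_{\mathbf h}\Delta_{\mathbf h}$. Define
\[
\wt G_t:=\sum_{|\mathbf h|\le2\log\rho}\Delta_{\mathbf h}.
\]
Since $1-2^{-\gamma/2}\ge\gamma/4$ for $\gamma\in(0,1]$, summing geometric series gives
\begin{equation}\label{eq:geo}
\sum_{\mathbf h}2^{-\gamma|\mathbf h|/2}\le(4/\gamma)^t .
\end{equation}
Each retained $\mathbf h$ contributes at least $\rho^{-\gamma}$ to this sum. So there are at most $(4/\gamma)^t\rho^\gamma$ retained terms.

{\bf Proof of Part 1.} We have
\begin{align*}
\|(\wt G_t)_{ij}-G_{ij}^t\|_{L^2}
&\le\sum_{|\mathbf h|>2\log\rho}\ \prod_{l=1}^t\|(\Delta^l_{h_l})_{ij}\|_{L^2}\\
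&\le(4R)^t\sum_{|\mathbf h|>2\log\rho}2^{-|\mathbf h|/2}\\
&\le(4R)^t\rho^{-(1-\gamma)}(4/\gamma)^t,
\end{align*}
where the first step uses the triangle inequality and the independence of the $t$ decompositions, the second uses Lemma~\ref{lem:levels}, and the last uses \eqref{eq:geo}.

{\bf Proof of Part 2.} Each of the $t(H+1)$ numbers $(\Delta^l_h)_{ij}$ is an inner product of length $O(d)$. The desired entry is the sum of the coefficients of degree at most $2\log\rho$ in the univariate polynomial
\[
\prod_{l=1}^t\sum_{h=0}^H(\Delta^l_h)_{ij}\,\zeta^h .
\]
This polynomial has degree at most $tH=O(\log^2n)$, so we can expand it.

{\bf Proof of Part 3.} Fix a retained $\mathbf h$, and split it after the longest prefix whose sum is at most $\log\rho$. If the suffix is nonempty, then adding its first element to the prefix gives a sum above $\log\rho$. So the suffix has sum at most $\log\rho+H$.

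By Part 1 of Fact~\ref{fac:hadamard}, the products over the prefix and over the suffix each have a factorization of width at most $2^{t+H}\rho\le2^{t+1}d\rho$. Apply Part 2 of that fact, cutting the matrices into blocks of width $\rho$. This computes $\Delta_{\mathbf h}u$ in time $n^{o(1)}4^t\,\Tmat(\rho,n,\rho)$. Now sum over the retained terms.

{\bf Proof of Part 4.} By Fact~\ref{fac:hadamard}, each retained term has width at most $2^{t+|\mathbf h|}\le2^t\rho^2$. Concatenate these factorizations.
\end{proof}

\section{Fast Running Time below the Threshold}\label{app:small}

In this section $B=o(\sqrt{\log n})$ and $\epsilon\le1$. Thus $\tau\to\infty$, and $\tau\le\poly(n)$ by Definition~\ref{def:grad}. Define
\[
\gamma:=(\log\tau)^{-1/2},\qquad\alpha:=(1-\gamma)\Big(2+\frac4{\kappa+\gamma}\Big).
\]
Then $\gamma\to0$, and $\tau^{-\gamma}/\gamma=2^{-1/\gamma}/\gamma\to0$.

\subsection{Construct the Surrogate}

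\begin{lemma}\label{lem:small}
For every integer $2\le\rho\le n$ there is an $(\eta,T)$-surrogate with
\[
\eta\le n^{o(1)}(\rho^{-\alpha/2}+\Lambda^{-1}),\qquad T\le n^{o(1)}\,\Tmat(\rho,n,\rho).
\]
\end{lemma}
\begin{proof}
Put
\[
R=B^2=\frac{\log n}{\tau},\qquad\tau_1=\tau^{1-\gamma},\qquad g=\Big\lceil\frac{\log\Lambda}{\log\tau_1}\Big\rceil,\qquad t_1=\Big\lceil\frac{\log\rho}{(\kappa+\gamma)\log\tau}\Big\rceil .
\]
Let $\wt S_t$ be the sketch of $S^{\circ t}$ from Lemma~\ref{lem:sketch}, with $x_i=q_i/d$ and $y_j=k_j$. Define
\[
\wt M:=\sum_{0\le t\le\min\{g,2t_1\}}\frac{S^{\circ t}}{t!}+\sum_{2t_1<t\le g}\frac{\wt S_t}{t!}.
\]

\emph{Error.} We have $16R\tau_1/\gamma=16\tau^{-\gamma}\gamma^{-1}\log n=o(\log n)$. So for every $s\ge0$,
\begin{equation}\label{eq:tail}
\sum_{t>s}\frac{(16R/\gamma)^t}{t!}\le\tau_1^{-s}e^{16R\tau_1/\gamma}=n^{o(1)}\tau_1^{-s}.
\end{equation}
Therefore
\begin{align*}
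\|\wt M_{ij}-M_{ij}\|_{L^2}
&\le\rho^{-(1-\gamma)}\sum_{t>2t_1}\frac{(16R/\gamma)^t}{t!}+\sum_{t>g}\frac{R^t}{t!}\\
&\le n^{o(1)}\big(\rho^{-(1-\gamma)}\tau_1^{-2t_1}+\tau_1^{-g}\big)\\
&\le n^{o(1)}\big(\rho^{-\alpha/2}+\Lambda^{-1}\big),
\end{align*}
where the first step uses Part 1 of Lemma~\ref{lem:sketch}, the second uses \eqref{eq:tail}, and the last uses the definitions of $t_1$, $g$ and $\alpha$. Since $D_i/n\ge e^{-R}=n^{-o(1)}$, the bound on $\eta$ follows.

\emph{Time for the sketched terms.} We have $g=O(\log n/\log\tau)$, and so
\[
(16/\gamma)^g=2^{O(\log n\cdot\log\log\tau/\log\tau)}=n^{o(1)}.
\]
Also $\rho^\gamma=n^{o(1)}$. Parts 2 and 3 of Lemma~\ref{lem:sketch} now give the required time bounds.

\emph{Time for the exact terms.} A single entry is computed directly from $S_{ij}$. For products with a vector, let $x=\tau^{-(\kappa+\gamma)}=\tau^{-\gamma}/\chi\le1/2$. Then $x(d+1)\le\tau^{-\gamma}\log n=o(\log n)$, so
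\[
\sum_{t\ge0}\binom{d+t}tx^t=(1-x)^{-(d+1)}\le4^{x(d+1)}=n^{o(1)}.
\]
For $t\le t_1$, the multinomial expansion gives an explicit factorization of $S^{\circ t}$. Its width is at most
\[
\binom{d+t_1}{t_1}\le(d+1)\binom{d+t_1-1}{t_1-1}\le n^{o(1)}x^{-(t_1-1)}\le n^{o(1)}\rho .
\]
For $t\le2t_1$, write $S^{\circ t}=S^{\circ\lfloor t/2\rfloor}\circ S^{\circ\lceil t/2\rceil}$. Part 2 of Fact~\ref{fac:hadamard} applies this matrix to a vector in time $n^{o(1)}\Tmat(\rho,n,\rho)$.
\end{proof}

\subsection{Putting It Together}

\begin{theorem}[Formal version of Theorem~\ref{thm:ub}]\label{thm:ub-formal}
Let $d=n^{o(1)}$, $B=o(\sqrt{\log n})$ and $\epsilon\le1$. Then $\Grad(n,d,B,W,\epsilon)$ can be solved with probability at least $1-1/n$ in time
\[
n^{1+o(1)}\Lambda^{\frac{(\omega-1)\kappa}{(\omega+1)\kappa+4}},\qquad\text{where }\Lambda=nW^8/\epsilon^2 .
\]
If $W,1/\epsilon\le n^{o(1)}$, then it can be solved in time $n^{1+\frac{3\kappa}{8\kappa+10}+o(1)}$.
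\end{theorem}
\begin{proof}
Let $\nu=\omega-1$ for the first claim and $\nu=6/5$ for the second. Choose $\rho=\lceil\Lambda^{1/(\nu+\alpha)}\rceil$. We first show that time $n^{1+o(1)}\rho^\nu$ suffices.

In the first case, if $\rho>n$, then the quadratic algorithm of Fact~\ref{fac:gradient} meets this bound. So assume $\rho\le n$. In the second case, $\Lambda=n^{1+o(1)}$ and $\alpha\ge2-o(1)$, so $\rho\le n^{5/16+o(1)}\le n^{1/3}$. In both cases Fact~\ref{fac:mm} gives $\Tmat(\rho,n,\rho)\le n^{1+o(1)}\rho^\nu$. By Lemmas~\ref{lem:reduce} and~\ref{lem:small}, the running time is
\[
n^{1+o(1)}(\rho^\nu+\Lambda\rho^{-\alpha})\le n^{1+o(1)}\rho^\nu\le n^{1+o(1)}\Lambda^{\nu/(\nu+\alpha)} .
\]

It remains to simplify the exponent. The function $\varphi(x)=\nu x/((\nu+2)x+4)$ satisfies $0\le\varphi\le1$ and $0\le\varphi'\le1$ on $[0,\infty)$. Hence
\[
\frac\nu{\nu+\alpha}\le\frac{\varphi(\kappa+\gamma)}{1-\gamma}\le\varphi(\kappa)+O(\gamma).
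\]
Since $\Lambda\le\poly(n)$ and $\gamma\to0$, the time is $n^{1+o(1)}\Lambda^{\varphi(\kappa)}$. Substituting the two values of $\nu$ proves the theorem.
\end{proof}

\section{Fast Running Time at the Threshold}\label{app:thr}

\subsection{A Polynomial for the Exponential}

We use the truncated Chebyshev expansion of the exponential~\cite{sv14,aa22}. We include a proof because we also need its behavior to the right of $[-1,1]$.

\begin{lemma}\label{lem:cheb}
Let $\lambda>0$, let $1\le g\le2\lambda$ be an integer, and put $\xi=2e^{-g^2/(4\lambda)}$. There is an explicit polynomial $p$ of degree at most $g$ such that
\begin{itemize}
\item $|p(y)-e^{\lambda(y-1)}|\le\xi$ for $y\in[-1,1]$,
\item $1-\xi\le p(y)\le e^{\lambda(y-1)}$ for $y\ge1$,
\item the absolute values of the coefficients of $p$ sum to at most $3^g$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Z$ be the difference of two independent Poisson variables of mean $\lambda/2$, and let $T_k$ be the $k$-th Chebyshev polynomial. Write $y=(\zeta+\zeta^{-1})/2$ with $\zeta$ a nonzero complex number. Then $\Ex\,\zeta^Z=e^{\lambda(y-1)}$ and $T_k(y)=(\zeta^k+\zeta^{-k})/2$. Since $Z$ is symmetric, $e^{\lambda(y-1)}=\Ex\,T_{|Z|}(y)$. Define
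\[
p(y):=\sum_{k=0}^g\Pr[|Z|=k]\,T_k(y).
\]
With $s=g/(2\lambda)\le1$, we have
\[
\Pr[|Z|>g]\le2e^{\lambda(\cosh s-1)-sg}\le2e^{\lambda s^2-sg}=\xi .
\]
The first claim follows from $|T_k|\le1$ on $[-1,1]$, and the second from $T_k\ge1$ on $[1,\infty)$. For the third, the recurrence $T_{k+1}=2yT_k-T_{k-1}$ shows that the absolute values of the coefficients of $T_k$ sum to at most $3^k$.
\end{proof}

From now on, $B^2\le b\log n$ for a constant $b\ge1$. Set
\[
\lambda=2\lceil b\log n\rceil,\qquad g=\lceil10^{-3}\log n\rceil,\qquad\delta=10^{-8}/b,\qquad h=\lceil n^\delta\rceil .
\]
Since $\lambda\le3b\log n$, Lemma~\ref{lem:cheb} holds with $\xi\le2n^{-10^{-6}/(12b)}\le h^{-4}$.

For integer thresholds $\theta_1,\dots,\theta_n\in[-\lambda,\lambda]$, define
\[
P_{ij}:=p\big(1+(S_{ij}-\theta_i)/\lambda\big).
\]
Because $|S_{ij}|\le\lambda/2$, the argument of $p$ is at least $-1/2$. Thus
\begin{align}
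-h^{-4}\le P_{ij}&\le e^{S_{ij}-\theta_i}+h^{-4}&&\text{always},\label{eq:always}\\
|P_{ij}-e^{S_{ij}-\theta_i}|&\le h^{-4}&&\text{if }S_{ij}\le\theta_i,\label{eq:below}\\
P_{ij}&\ge1-h^{-4}&&\text{if }S_{ij}\ge\theta_i.\label{eq:above}
\end{align}

\begin{lemma}\label{lem:sketchP}
For any such thresholds, in time $O(n^{1.2})$ we can sample a matrix $\wt P$ and a factorization of it of width at most $n^{0.11}$, such that $\|\wt P_{ij}-P_{ij}\|_{L^2}\le h^{-4}$ for all $i,j$. One entry of $\wt P$ can be computed in time $n^{o(1)}$.
\end{lemma}
\begin{proof}
Let $w=\lceil\sqrt{d\lambda}\,\rceil$, and define vectors in $\R^{d+1}$ by
\[
x_i=\big(wq_i/(d\lambda),\ 1-\theta_i/\lambda\big),\qquad y_j=(k_j/w,\ 1).
\]
Then $G_{ij}:=\langle x_i,y_j\rangle=1+(S_{ij}-\theta_i)/\lambda$. Also $\|x_i\|_2^2\le6$ and $\|y_j\|_2^2\le3/2$.

Apply Lemma~\ref{lem:sketch} with $R=3$, $\gamma=1/2$ and $\rho=\lceil n^{1/25}\rceil$. Writing $p(y)=\sum_tp_ty^t$, let $\wt P=\sum_{t\le g}p_t\wt G_t$. Its entrywise $L^2$ error is at most
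\[
3^g\cdot96^g\cdot\rho^{-1/2}=O(n^{0.009-0.02})\le h^{-4}.
\]
Its width is at most $\sum_{t\le g}16^t\rho^{5/2}=O(n^{0.104})$. The time bounds follow from Parts 2 and 4 of Lemma~\ref{lem:sketch}.
\end{proof}

\subsection{Find the Large Scores}

\begin{lemma}\label{lem:heavy}
In time $n^{2+o(1)}/h$, with probability at least $1-n^{-2}$, we can find integer thresholds $\theta_i\in[-\lambda,\lambda]$ and a set $\mathcal H\subseteq[n]^2$ such that
\begin{itemize}
\item $e^{\theta_i}\le2eh^2D_i/n$ for all $i$,
\item $\mathcal H$ contains every $(i,j)$ with $S_{ij}>\theta_i$,
\item $|\mathcal H|\le12n^2/h$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sketchP}, a sum of $s$ entries of $\wt P$ has $L^2$ error at most $sh^{-4}$. So it is within $4sh^{-4}$ of the corresponding sum for $P$ with probability at least $15/16$. Every estimate below is a median over $O(\log n)$ fresh sketches. With probability at least $1-n^{-2}$, all the estimates meet this error bound, and we assume that they do. The algorithm stops if it exceeds its time bound.

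\emph{Step 1: thresholds.} For each integer $\theta\in[-\lambda,\lambda]$, let $F_i(\theta)$ be the sum of row $i$ of $P$ when all thresholds equal $\theta$. We compute estimates $\wh F_i(\theta)$ with error at most $4nh^{-4}$, in total time $n^{1.2+o(1)}$.

By \eqref{eq:above}, $\wh F_i(-\lambda)>n/h^2$. By \eqref{eq:always} and $e^{-\lambda/2}\le1/n$, we have $\wh F_i(\lambda)\le1+5nh^{-4}\le n/h^2$. So we can choose an integer $\theta_i\in(-\lambda,\lambda]$ with
\[
\wh F_i(\theta_i)\le n/h^2<\wh F_i(\theta_i-1).
\]
The left inequality gives $F_i(\theta_i)\le2n/h^2$. The right inequality and \eqref{eq:always} give
\[
e^{1-\theta_i}D_i\ge F_i(\theta_i-1)-nh^{-4}\ge n/h^2-5nh^{-4}\ge n/(2h^2).
\]
This is the first claim.

\emph{Step 2: groups.} Let $P$ now use the thresholds $\theta_i$. Partition the columns into $\lceil n/h\rceil$ groups of size at most $h$. For every row $i$ and group $J$, we estimate $\sum_{j\in J}P_{ij}$ to within $4h^{-3}$. Given $\wt P=UV^\top$, we obtain all its group sums by adding the rows of $V$ in each group and then multiplying by $U$. By Fact~\ref{fac:mm}, this takes time
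\[
O(h)\cdot\Tmat(\lceil n/h\rceil,n^{0.11},\lceil n/h\rceil)\le n^{2+o(1)}/h .
\]

Flag $(i,J)$ if its estimate is at least $1/2$, and let $\mathcal H$ be the union of the flagged sets $\{i\}\times J$. If $S_{ij}>\theta_i$ for some $j\in J$, then the true sum is at least $1-h^{-3}$ by \eqref{eq:always} and \eqref{eq:above}. So $(i,J)$ is flagged, which is the second claim.

Every flagged pair has true sum at least $1/4$. The numbers $P_{ij}+h^{-4}$ are nonnegative, and their sum over row $i$ is at most $3n/h^2$. So each row has at most $12n/h^2$ flagged groups. This gives the third claim.
\end{proof}

\subsection{Putting It Together}

\begin{theorem}[Formal version of Theorem~\ref{thm:thr}]\label{thm:thr-formal}
Let $b\ge1$ be a constant and let $\delta=10^{-8}/b$. If $d,W\le n^{o(1)}$ and $B^2\le b\log n$, then $\Grad(n,d,B,W,n^{-\delta})$ can be solved with probability at least $1-1/n$ in time $n^{2-\delta+o(1)}$.
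\end{theorem}
\begin{proof}
Run Lemma~\ref{lem:heavy} once, condition on a successful outcome, and store $\mathcal H$ in sorted order. For a fresh sketch $\wt P$ from Lemma~\ref{lem:sketchP}, define
\[
\wt M_{ij}:=\begin{cases}M_{ij}&\text{if }(i,j)\in\mathcal H,\\ e^{\theta_i}\wt P_{ij}&\text{otherwise.}\end{cases}
\]
One entry takes time $n^{o(1)}$. To compute $\wt Mu$, we use the factorization of $\wt P$, scale the rows, and correct the entries in $\mathcal H$ one at a time. This takes time $n^{2+o(1)}/h$.

For $(i,j)\notin\mathcal H$ we have $S_{ij}\le\theta_i$, and so
\[
\|\wt M_{ij}-M_{ij}\|_{L^2}\le2h^{-4}e^{\theta_i}\le4eh^{-2}D_i/n,
\]
where the first step uses \eqref{eq:below} and Lemma~\ref{lem:sketchP}, and the second uses Lemma~\ref{lem:heavy}.

Thus $\wt M$ is a $(4eh^{-2},\,n^{2+o(1)}/h)$-surrogate. Here $\Lambda=n^{1+2\delta+o(1)}$. By Lemma~\ref{lem:reduce}, the running time is
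\[
n^{o(1)}\big(n^2/h+n\cdot h^{-4}\cdot n^{1+2\delta}\big)=n^{2-\delta+o(1)} .
\]
The failure probability is at most $2n^{-2}$.
\end{proof}

\begin{thebibliography}{ZYWK23}
\small

\bibitem[AA22]{aa22} A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. CCC, 2022.

\bibitem[ACSS20]{acss20} J. Alman, T. Chu, A. Schild, and Z. Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS, 2020.

\bibitem[ACW16]{acw16} J. Alman, T. M. Chan, and R. Williams. Polynomial representations of threshold functions and algorithmic applications. FOCS, 2016.

\bibitem[AG24]{ag24} J. Alman and Y. Guan. Finer-grained hardness of kernel density estimation. CCC, 2024.

\bibitem[AS23]{as23} J. Alman and Z. Song. Fast attention requires bounded entries. NeurIPS, 2023.

\bibitem[AS24]{as24} J. Alman and Z. Song. The fine-grained complexity of gradient computation for training large language models. NeurIPS, 2024.

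\bibitem[CDW+21]{cdw+21} B. Chen, T. Dao, E. Winsor, Z. Song, A. Rudra, and C. R\'e. Scatterbrain: Unifying sparse and low-rank attention. NeurIPS, 2021.

\bibitem[CFI+26]{cfi+26} J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova, and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.

\bibitem[Cop82]{c82} D. Coppersmith. Rapid multiplication of rectangular matrices. SIAM Journal on Computing, 1982.

\bibitem[Gas26]{g26} S. Gaspers. A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699, 2026.

\bibitem[GHS+25]{ghs+25} S. Gupta, B. Huang, B. Saha, Y. Xu, and C. Ye. Subquadratic algorithms and hardness for attention with any temperature. arXiv:2505.14840, 2025.

\bibitem[HAP+26]{hap+26} L. Haverbeck, C. Amo Alonso, A. F. Posada-Moreno, S. Trimpe, and M. Pavone. Efficiently approximating attention is hard. arXiv:2609.37261, 2026.

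\bibitem[HC26]{hc26} Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: Matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.

\bibitem[HNT16]{hnt16} A.-L. Haji-Ali, F. Nobile, and R. Tempone. Multi-index Monte Carlo: When sparsity meets sampling. Numerische Mathematik, 2016.

\bibitem[KK12]{kk12} P. Kar and H. Karnick. Random feature maps for dot product kernels. AISTATS, 2012.

\bibitem[LSS+24]{lss+24} Y. Liang, Z. Sha, Z. Shi, Z. Song, and Y. Zhou. Multi-layer transformers gradient can be approximated in almost linear time. arXiv:2408.13233, 2024.

\bibitem[LU18]{lu18} F. Le Gall and F. Urrutia. Improved rectangular matrix multiplication using powers of the Coppersmith--Winograd tensor. SODA, 2018.

\bibitem[NZ04]{nz04} M. N\"usken and M. Ziegler. Fast multipoint evaluation of bivariate polynomials. ESA, 2004.

\bibitem[PT20]{pt20} J. M. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. Discrete \& Computational Geometry, 2020.

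\bibitem[Rub18]{r18} A. Rubinstein. Hardness of approximate nearest neighbor search. STOC, 2018.

\bibitem[SM26]{sm26} T. Schr\"oder and L. Mackey. WildCat: Near-linear attention in theory and practice. arXiv:2602.10056, 2026.

\bibitem[Smo63]{s63} S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. Doklady Akademii Nauk SSSR, 1963.

\bibitem[SV14]{sv14} S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. Foundations and Trends in Theoretical Computer Science, 2014.

\bibitem[Val15]{v15} G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. Journal of the ACM, 2015.

\bibitem[Wil05]{w05} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science, 2005.

\bibitem[ZYWK23]{zywk23} L. Zheng, J. Yuan, C. Wang, and L. Kong. Efficient attention via control variates. ICLR, 2023.

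\end{thebibliography}

\end{document}
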